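# Brownian Restless Multiarmed Bandits: UCB Policies and Optimal Steady-State Regret

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Brownian restless bandit of Slivkins and Upfal, in which the mean rewards of $K$ arms are independent reflected Brownian motions on $[0,1]$ with volatility $\sigma$. A policy is evaluated by its steady-state regret, the long-run loss per time slot relative to the currently best arm. For noisy rewards in $[0,1]$, the known bounds on the optimal regret are $\Omega(K\sigma^2)$ and $\tilde O(K\sigma)$. We show that neither is tight: the optimal regret is $\Theta(\min\{\sqrt K\sigma,\sigma^{2/3}\})$, with no logarithmic factor. More generally, we determine it up to universal constants for every number of arms and every profile of volatilities, including for heavy-tailed rewards. It is attained by an Upper Confidence Bound (UCB) policy that runs a sliding-window index on many window lengths at once. When selecting an arm reveals its mean exactly, we show that the optimal regret is $(2+o(1))K\sigma^2\ln^2(1/\sigma)$, provided $\ln K=o(\ln(1/\sigma))$.

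## I. Introduction

Many environments change through an accumulation of small random shocks. An agent in such an environment can never stop learning, because an option it has discarded may drift back to the top. It must decide how often to revisit each option and how long to trust what it saw there.

The Multi-Armed Bandit (MAB) problem [1] is the standard model for such decisions. In the stationary case, the MOSS policy of Audibert and Bubeck [2] attains the minimax regret up to a constant. Like an earlier index of Lai [3], its confidence level depends on the ratio of the horizon to the number of samples.

For changing rewards, Garivier and Moulines [4] analyzed sliding windows, and Besbes, Gur and Zeevi [5] introduced a budget $V_T$ on the total variation of the means. Wei and Srivastava [6] obtained the exact order $(KV_T)^{1/3}T^{2/3}$ in that model. Their key idea is to calibrate the MOSS confidence level to the observation window. They also extended it to heavy tails with a saturated empirical mean. A Brownian environment appears in one of their simulations, but they do not analyze it. Such an environment spends a variation of order at least $\sigma$ per slot, so their guarantee is at best $(K\sigma)^{1/3}$ per slot.

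The optimal regret under Brownian drift was posed as a problem by Slivkins and Upfal [7], in two versions. In the *state-informed* version, selecting an arm reveals its current mean. For moderate $K$, they proved a lower bound $\Omega(K\sigma^2)$ and matched it up to a factor subpolynomial in $1/\sigma$. In the *state-oblivious* version, only a noisy reward is revealed. Here they proved the upper bound $\tilde O(K\sigma_{\rm av})$, where $\sigma_{\rm av}$ is the root-mean-square volatility. Slivkins [8] later recovered $\tilde O(K\sigma)$ by treating time as a context. Subsequent work studies related autoregressive [9] and Gaussian process [10], [11] models. To our knowledge, the gap between $K\sigma^2$ and $K\sigma$ has remained open.

In this paper, we use the window-calibrated confidence level of [6] to close this gap. The contributions are as follows.

- For the state-oblivious problem, we prove upper and lower bounds that agree up to a universal constant, for all $K$ and all volatilities $\sigma_1,\dots,\sigma_K$.
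- For equal volatilities, the optimal regret is $\Theta(\min\{\sqrt K\sigma,\sigma^{2/3}\})$ over rewards in $[0,1]$, and $\Theta(\min\{K\sigma,\sqrt\sigma\})$ over rewards of variance at most one. The first rate improves both previous bounds by polynomial factors.
- For the state-informed problem, we show that a squared logarithm is necessary and find the leading constant.

Section II states the problem and Section III collects tools. Sections IV and V give the lower bound and the policy for the state-oblivious problem. Section VI treats the state-informed problem, and Section VII concludes.

## II. Problem Formulation

There are $K\ge2$ arms with known volatilities $0<\sigma_1\le\dots\le\sigma_K\le1$. Let $\Pi(x)\in[0,1]$ be the distance from $x$ to the nearest even integer. The mean reward of arm $k$ at time $t$ is
$$\mu_t^k=\Pi(U^k+\sigma_kW_t^k).$$
Here $U^k$ is uniform on $[0,2]$, $(W^k_t)_{t\in\mathbb R}$ is a standard Brownian motion, and all of these are independent. Thus $\mu^k$ is a stationary reflected Brownian motion on $[0,1]$. We call $(U^k,W^k)_{k\le K}$ the *environment*.

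Let $(\nu_y)_{y\in[0,1]}$ be a family of reward distributions, where $\nu_y$ has mean $y$. In each slot $t=1,2,\dots$, a possibly randomized policy $\pi$ selects an arm $\varphi_t$ using its past observations. It receives a reward $X_t$ whose law, given the environment, the past and $\varphi_t$, is $\nu_y$ with $y=\mu_t^{\varphi_t}$.

Write $\Delta_t=\max_k\mu_t^k-\mu_t^{\varphi_t}$. The *steady-state regret* and its optimal value are
$$R^\pi=\limsup_{T\to\infty}\frac1T\sum_{t=1}^T\mathbb E[\Delta_t],\qquad R^*=\inf_\pi R^\pi .$$

For the state-oblivious problem, fix a known $v\in[0,1]$. The upper bound uses only the first assumption below, and the lower bound uses only the second.

**Assumption 1 (Variance of the reward).** For every $y$, the variance of $\nu_y$ is at most $v+y(1-y)$.

**Assumption 2 (Information in the reward).** For $x\in[0,1]$ and $y\in(0,1)$,
$$\mathrm{KL}(\nu_x\|\nu_y)\le\frac{(x-y)^2}{v+y(1-y)}.$$

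Every family supported on $[0,1]$ satisfies Assumption 1 with $v=0$. Every family of variance at most one satisfies it with $v=1$, however heavy its tails.

Both assumptions hold for Bernoulli rewards with $v=0$ and for unit-variance Gaussian rewards with $v=1$. For general $v$, both hold for rewards supported on $\{-u,1+u\}$ with $u(1+u)=v$. In that case, the right side of Assumption 2 equals the $\chi^2$-divergence, which dominates KL.

The optimal regret will be described by
$$\Phi=\min_{1\le m\le K}\Phi_m,\qquad \Phi_m=\frac1{m+1}-\frac1{K+1}+\sqrt{v+\frac1m}\;\sum_{k=1}^m\sigma_k. \tag{1}$$
The first two terms are the cost of ignoring all but the $m$ least volatile arms. The last term is the cost of tracking those $m$ arms.

Throughout, $c$ and $C$ are positive universal constants that may change from line to line. Constants written $C_\delta$ depend only on $\delta$.

## III. Preliminaries

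### A. Properties of the Environment

The map $\Pi$ is even, $2$-periodic and $1$-Lipschitz. Moreover, $U^k+\sigma_kW_t^k$ is uniform modulo $2$ given $W^k$. This yields three properties.

- **(P1)** For fixed $t$, the means $\mu_t^1,\dots,\mu_t^K$ are i.i.d. uniform on $[0,1]$ and independent of the entire paths $W=(W^1,\dots,W^K)$.
- **(P2)** $|\mu_t^k-\mu_s^k|\le\sigma_k|W_t^k-W_s^k|$.
- **(P3)** For fixed $s\ge0$, we have $\mu_{s+u}^k=\Pi(\mu_s^k+\sigma_k\tilde W_u^k)$ for $u\ge0$. Here $\tilde W^k$ is a standard Brownian motion, independent of the other arms and of arm $k$ up to time $s$.

Define
$$M_t^k=\max_{i\ne k}\mu_t^i,\qquad D_t^k=M_t^k-\mu_t^k.$$
By (P1), the density of $D_t^k$ given $(W,M_t^k)$ is at most one. This plays the role of a margin condition in bandits with covariates [12].

The losses from wrongly selecting and wrongly missing arm $k$ are
$$F_t^k=(D_t^k)^+\mathbf 1\{\varphi_t=k\},\qquad H_t^k=(-D_t^k)^+\mathbf 1\{\varphi_t\neq k\}.$$
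Only the best arm can have $D_t^k<0$, so
$$\sum_kF_t^k=\Delta_t,\qquad \sum_kH_t^k\le\Delta_t. \tag{2}$$

### B. Standard Inequalities

**Fact 1 (Maximal inequality).** For a standard Brownian motion and $x,\tau>0$,
$$\mathbb P\Big(\max_{0\le u\le\tau}|W_u|>x\Big)\le2e^{-x^2/(2\tau)},\qquad \mathbb E\max_{0\le u\le\tau}|W_u|\le2\sqrt\tau .$$

**Fact 2 (Pinsker and Donsker–Varadhan inequalities [13, Ch. 4]).** For probability measures $P,Q$, an event $A$ and a nonnegative random variable $\xi$,
$$|P(A)-Q(A)|\le\sqrt{\mathrm{KL}(P\|Q)/2},\qquad \mathbb E_P[\xi]\le\mathrm{KL}(P\|Q)+\ln\mathbb E_Q[e^\xi].$$

## IV. Lower Bound for State-Oblivious Brownian MAB Problems

The lower bound rests on the fact that recent motion of the arms cannot be detected. We compare the true experiment with one in which the reward distributions are frozen shortly before time $t$.

Fix a nonempty set $S$ of arms, a number $\rho\in(0,1/2]$, and a slot $t$ large enough that $s_k:=t-\rho^2/\sigma_k^2\ge0$ for all $k\in S$. Let $\mathcal G$ be generated by the paths of the arms outside $S$ and the path of each $k\in S$ up to time $s_k$. Put $y_k=\mu_{s_k}^k$. Applying (P3) at the times $s_k$ gives
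$$\mu_t^k=\Pi(y_k+\rho Z_k),\qquad k\in S,$$
where the $Z_k$ are i.i.d. standard Gaussian given $\mathcal G$. Let $y_k'$ be the point of $[\rho,1-\rho]$ nearest to $y_k$.

Let $P$ be the conditional law, given $\mathcal G$, of $(\tilde W^k)_{k\in S}$ and the history up to the choice of $\varphi_t$. Define $Q$ in the same way, except that selecting $k\in S$ in a slot $s>s_k$ produces a reward from $\nu_{y_k'}$. Under $Q$, the history is independent of $(\tilde W^k)_{k\in S}$.

**Lemma 1.** *Let $\sigma_S=\min_{k\in S}\sigma_k$ and $\theta=\min_{k\in S}\{v+y_k'(1-y_k')\}$. Under Assumption 2, every event $A$ satisfies*
$$|P(A)-Q(A)|\le\frac{4\rho^2}{\sigma_S\sqrt\theta}.$$

*Proof.* Let $\alpha=\rho^4/(\sigma_S^2\theta)$. The claimed bound is $4\sqrt\alpha$, so we may assume $\alpha\le1/16$.

The two experiments differ in at most $\rho^2/\sigma_S^2$ slots before $t$. For such a slot $s$, put
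$$\xi_s=\frac{(\sigma_k\tilde W^k_{s-s_k})^2}{4\rho^2}\quad\text{if }\varphi_s=k\in S\text{ and }s>s_k,$$
and $\xi_s=0$ otherwise. In the first case, $(\mu_s^k-y_k')^2\le8\rho^2\xi_s+2\rho^2$. The chain rule and Assumption 2 show that $\mathrm{KL}(P\|Q)$ is finite and that
$$\mathrm{KL}(P\|Q)\le\frac{\rho^2}\theta\sum_s\big(2+8\,\mathbb E_P[\xi_s]\big).$$

The policy may favor arms that have moved far. We control this selection bias by the divergence itself, in the manner of [14]. Under $Q$, the choice $\varphi_s$ is independent of the Brownian motions, and $\sigma_k^2(s-s_k)\le\rho^2$. Hence $\mathbb E_Q[e^{\xi_s}]\le\sqrt2$, and Fact 2 gives $\mathbb E_P[\xi_s]\le\mathrm{KL}(P\|Q)+1$.

It follows that $\mathrm{KL}(P\|Q)\le\alpha(10+8\,\mathrm{KL}(P\|Q))$, so $\mathrm{KL}(P\|Q)\le20\alpha$. Pinsker's inequality completes the proof. ∎

**Theorem 2.** *Under Assumption 2, every policy satisfies $R^\pi\ge c\,\Phi$.*

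*Proof.* We bound $\mathbb E[\Delta_t]$ for all large $t$, in three steps. In this proof, let $w=v+1/K$.

**Step 1:** We show that near-ties force
$$\mathbb E[\Delta_t]\ge c\,\Psi,\qquad \Psi:=\sum_{k=1}^K\min\{\sigma_k\sqrt w,\,K^{-2}\}. \tag{3}$$
Take $S=\{k\}$ and $\rho^2=\min\{\sigma_k\sqrt w,K^{-2}\}/1600$. Consider the $\mathcal G$-measurable event
$$E=\Big\{1-\tfrac1{2K}\le M_t^k\le1-\tfrac1{4K},\quad |y_k-M_t^k|\le\rho\Big\}.$$
The first condition has probability at least $\frac{K-1}{4K}(1-\frac1{2K})^{K-2}\ge\frac1{16}$. Since $y_k$ is uniform and independent of $M_t^k$, we get $\mathbb P(E)\ge\rho/8$.

On $E$, we have $y_k\ge1/2$ and $1-y_k\ge3/(16K)\ge3\rho$. Thus $y_k'=y_k$ and $\theta\ge w/16$, so the bound in Lemma 1 is at most $1/100$.

Also on $E$, if $Z_k\in[2,3]$ then $D_t^k\le-\rho$, and if $Z_k\in[-3,-2]$ then $D_t^k\ge\rho$. Each of these intervals has probability above $1/50$. Under $Q$, the choice $\varphi_t$ is independent of $Z_k$, so $Q(F_t^k+H_t^k\ge\rho)\ge1/50$.

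The same event therefore has $P$-probability at least $1/100$ on $E$. This gives $\mathbb E[F_t^k+H_t^k]\ge\rho^2/800$. Summing over $k$ and using (2) proves (3).

**Step 2:** Call an index $n$ *fast* if $\sigma_n\sqrt{v+1/n}\ge n^{-2}$. We show that
$$\mathbb E[\Delta_t]\ge\frac1{256n}\quad\text{for every fast }n\le K/256. \tag{4}$$
Take $S=\{n,\dots,K\}$ and $\rho=1/(8n)$. Then $\theta\ge v+\rho/2\ge(v+1/n)/16$, so the bound in Lemma 1 is at most $1/4$.

The density of $y_k+\rho Z_k$ modulo $2$ is at most $\frac1{\rho\sqrt{2\pi}}+\frac12\le\frac1{2\rho}$. Given $\mathcal G$, each $k\in S$ therefore has $\mu_t^k>1-\rho/4$ with probability at most $1/4$. By independence under $Q$,
$$Q\big(\varphi_t\in S,\ \mu_t^{\varphi_t}>1-\rho/4\big)\le1/4.$$
The probability that some arm outside $S$ exceeds $1-\rho/4$ at time $t$ is at most $n\rho/4=1/32$. Altogether,
$$\mathbb P(\mu_t^{\varphi_t}>1-\rho/4)\le\tfrac14+\tfrac14+\tfrac1{32}<\tfrac34.$$
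Hence $\mathbb E[1-\mu_t^{\varphi_t}]\ge1/(128n)$. Since $\mathbb E[1-\max_k\mu_t^k]=1/(K+1)$, we obtain (4).

**Step 3:** We compare these bounds with $\Phi$. Note that $\Phi\le\Phi_1\le2$.

Suppose first that some index $n\le K/256$ is fast, and take the smallest. If $n\ge2$, then $n-1$ is not fast, so $\Phi_{n-1}\le\frac1n+\frac1{n-1}\le\frac3n$. Thus $\Phi\le3/n$ for every value of $n$, and (4) proves the claim.

Now suppose that no such index exists. Then $\Phi\le C/K$. For $K<256$ this follows from $\Phi\le2$, and otherwise it follows from $\Phi_n\le2/n$ with $n=\lfloor K/256\rfloor$. Let $m$ be the number of arms with $\sigma_k\sqrt w<K^{-2}$, so that
$$\Psi=\frac{K-m}{K^2}+\sqrt w\sum_{k\le m}\sigma_k .$$
If $m<K/2$, then $\Psi\ge1/(2K)\ge c\Phi$. If $m\ge K/2$, then $\Phi\le\Phi_m\le2\Psi$. In both cases, (3) proves the claim. ∎

## V. UCB Policy for State-Oblivious Brownian MAB Problems

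### A. Multi-Window MOSS Algorithm

An arm that trails the leader by $r$ typically stays behind for about $r^2/\sigma^2$ slots. The useful window length therefore depends on the gap. Multi-Window MOSS (MW-MOSS) keeps one window for each dyadic gap size and uses the smallest of the resulting indices. A minimum over windows also appears in RAW-UCB [15], which is designed for decreasing rewards. The saturation and the calibration of each window follow [6].

Let $m$ attain the minimum in (1). The policy uses only arms $1,\dots,m$. If $m=1$, it always selects arm $1$, and its regret is $\frac12-\frac1{K+1}\le\Phi$. From now on let $m\ge2$, and set
$$w=v+\frac1m,\qquad \rho_k=(\sigma_k\sqrt w)^{1/2},\qquad \bar\sigma=\frac1m\sum_{k\le m}\sigma_k .$$

The *scales* of arm $k$ are the integers $j\ge1$ with $r_{kj}:=2^j\rho_k\le1$. Each scale has a window length, a saturation limit, a required sample size and a bonus:
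$$\tau_{kj}=\Big\lceil\frac{r_{kj}^2}{\sigma_k^2}\Big\rceil,\qquad B_{kj}=\frac{4(w+r_{kj})}{r_{kj}},\qquad l_{kj}=\frac{B_{kj}}{r_{kj}},\qquad b_{kj}=j^2r_{kj}.$$

Let $\mathcal W_{kj}(t)$ be the set of slots $s\in[t-\tau_{kj},t-1]$ with $\varphi_s=k$, and let $n_{kj}(t)$ be its size. With $\operatorname{sat}(y,B)=\operatorname{sign}(y)\min\{|y|,B\}$, define
$$\hat\mu_{kj}(t)=1-\frac1{n_{kj}(t)}\sum_{s\in\mathcal W_{kj}(t)}\operatorname{sat}(1-X_s,B_{kj}).$$
For rewards in $[0,1]$, this is the ordinary empirical mean. The index of arm $k$ is
$$g_t^k=\min\{\hat\mu_{kj}(t)+b_{kj}:\ j\text{ is a scale with }n_{kj}(t)\ge l_{kj}\}, \tag{5}$$
where $\min\emptyset=+\infty$.

> **Algorithm 1: MW-MOSS**
>
> **Input:** $\sigma_1,\dots,\sigma_K$ and $v$.
> **Set:** $m\in\arg\min_n\Phi_n$.
> **Output:** sequence of arms.
>
> For $t=1,2,\dots$:
> 1. Compute $g_t^k$ from (5) for each $k\le m$.
> 2. Select $\varphi_t\in\arg\max_{k\le m}g_t^k$.

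The ratio $\tau_{kj}/l_{kj}$ grows geometrically in $j$ from a value of constant order. The factor $j^2$ in the bonus is thus comparable to a power of the logarithm of window length over sample size. As in [6], it is constant at the scale that dominates the regret.

### B. Regret Analysis

In this subsection, $M_t^k$, $D_t^k$ and $\Delta_t$ refer to the first $m$ arms only.

**Lemma 3.** *For every $k\le m$, we have $\sigma_k\le\rho_k\le2w$.*

*Proof.* We have $\sqrt{v+1/(m-1)}\le\sqrt w\,(1+\frac1{2(m-1)})$ and $\sum_{k<m}\sigma_k\le(m-1)\sigma_m$. Hence $\Phi_m\le\Phi_{m-1}$ implies
$$\frac{\sigma_m\sqrt w}2\le\frac1{m(m+1)}.$$
Thus $\rho_k^2\le\frac2{m(m+1)}\le\min\{w,2w^2\}$. It follows that $\rho_k\le2w$ and $\sigma_k=\rho_k^2/\sqrt w\le\rho_k$. ∎

In particular, $\sigma_k^2\tau_{kj}\le2r_{kj}^2$. The next lemma controls the estimation error jointly with the event of a near-tie.

**Lemma 4.** *Under Assumption 1, for each arm $k$, scale $j$ and slot $t$, there is a random variable $N_{kj}(t)\ge0$ such that*
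$$|\hat\mu_{kj}(t)-\mu_t^k|\le r_{kj}N_{kj}(t)+\tfrac14|D_t^k|\quad\text{whenever }n_{kj}(t)\ge l_{kj}, \tag{6}$$
*and*
$$\mathbb E\Big[N_{kj}(t)\,\mathbf 1\big\{N_{kj}(t)>j^2,\ |D_t^k|\le8r_{kj}N_{kj}(t)\big\}\Big]\le Cr_{kj}e^{-cj^2}. \tag{7}$$

*Proof.* We omit the indices $k$ and $j$, and write $Y_s=1-X_s$. Given the environment, the past and $\varphi_s=k$, the variable $Y_s$ has mean $1-\mu_s$. Its second moment is at most
$$v+\mu_s(1-\mu_s)+(1-\mu_s)^2=v+1-\mu_s.$$

We use an exponential-moment argument in the style of Catoni [16]. Define
$$N_\pm=\sum_{s\in\mathcal W(t)}\Big[\pm\frac{\operatorname{sat}(Y_s,B)-(1-\mu_s)}B-\frac{v+1-\mu_s}{B^2}\Big].$$
The inequality $e^{\operatorname{sat}(z,1)}\le1+z+z^2$ holds for all real $z$. Apply it with $z=\pm Y_s/B$ and condition successively on the slots of the window. This gives $\mathbb E[e^{N_\pm}\mid\text{environment}]\le1$. Hence $N_0=\max\{N_+,N_-,0\}$ satisfies
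$$\mathbb P(N_0>u\mid\text{environment})\le2e^{-u}. \tag{8}$$

Let $O=\sigma_k\max_{t-\tau\le s\le t}|W_s^k-W_t^k|$. Within the window, $|\mu_s-\mu_t|\le O$ and $1-\mu_s\le1-M_t+|D_t|+O$. If $n(t)\ge l=B/r$, then
$$|\hat\mu(t)-\mu_t|\le O+\frac{v+1-M_t+|D_t|+O}B+rN_0 .$$
Since $1/B\le\min\{1/4,\,r/w\}$, inequality (6) holds with
$$N=1+m(1-M_t)+2O/r+N_0.$$

We have $\mathbb P(m(1-M_t)>u)\le e^{-u/2}$, and Fact 1 gives $\mathbb P(O>ur)\le2e^{-u^2/4}$. Given $(W,M_t)$, the event $|D_t|\le x$ has probability at most $2x$. This event depends only on the environment, so (8) also holds conditionally on it. A union bound over the terms of $N$ gives
$$\mathbb P(N>u,\ |D_t|\le x)\le Cxe^{-cu}\qquad(u,x>0).$$
The left side of (7) is therefore at most
$$\sum_{p\ge j^2}(p+1)\,\mathbb P\big(N>p,\ |D_t|\le8r(p+1)\big)\le Cre^{-cj^2}.\qquad∎$$

We also need the probability of a near-tie at some time in an interval. It depends on the other arms only through their average volatility.

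**Lemma 5.** *For any arm $k\le m$, any time $s$ and any $x,\tau>0$,*
$$\mathbb P\big(\exists t\in[s,s+\tau]:\ 0\le D_t^k\le x\big)\le x+8(\sigma_k+\bar\sigma)\sqrt\tau .$$

*Proof.* Let $O_i=\sigma_i\max_{s\le t\le s+\tau}|W_t^i-W_s^i|$. Throughout the interval, $M_t^k$ lies between
$$M^-=\max_{i\ne k}(\mu_s^i-O_i)\quad\text{and}\quad M^+=\min\Big\{1,\max_{i\ne k}(\mu_s^i+O_i)\Big\}.$$

Condition on $W$. By (P1), the arm attaining $M_s^k$ is uniform among the other $m-1$ arms. Hence $\mathbb E[M_s^k-M^-\mid W]\le\sum_{i\ne k}O_i/(m-1)$. In the other direction,
$$\mathbb E[M^+-M_s^k\mid W]=\int_0^1\Big(y^{m-1}-\prod_{i\ne k}(y-O_i)^+\Big)dy\le\sum_{i\ne k}O_i\int_0^1y^{m-2}dy=\frac{\sum_{i\ne k}O_i}{m-1}.$$

The event in the lemma forces $\mu_s^k\in[M^--x-O_k,\ M^++O_k]$. The variable $\mu_s^k$ is uniform and independent of this interval. The probability is therefore at most
$$x+2\,\mathbb E[O_k]+\frac2{m-1}\sum_{i\neq k}\mathbb E[O_i].$$
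Fact 1 completes the proof. ∎

**Theorem 6.** *Under Assumption 1, the steady-state regret of MW-MOSS is at most $C\,\Phi$.*

*Proof.* The argument has four steps.

**Step 1:** We decompose the regret by separating underestimation of the best arm from overestimation of the selected arm, as in [2], [6]. Suppose that $\varphi_t=k$ and $\Delta_t>0$, and let $i$ be the best arm. Then $D_t^k=\Delta_t$ and $|D_t^i|\le\Delta_t$.

*Case (a): $g_t^i\le\mu_t^i-\Delta_t/2$.* Let $j$ attain the minimum in (5) for arm $i$. By (6),
$$b_{ij}+\Delta_t/4\le r_{ij}N_{ij}(t).$$
Hence $N_{ij}(t)>j^2$ and $|D_t^i|\le\Delta_t\le8r_{ij}N_{ij}(t)$.

*Case (b): $g_t^i>\mu_t^i-\Delta_t/2$.* Then $g_t^k\ge g_t^i>\mu_t^k+\Delta_t/2$. Either $\Delta_t\le16\rho_k$, or there is a largest $j\ge1$ with $8j^22^j\rho_k<\Delta_t$. In the latter event, $j$ is a scale of arm $k$ because $\Delta_t\le1$, and
$$8b_{kj}<\Delta_t\le64b_{kj}.$$
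If in addition $n_{kj}(t)\ge l_{kj}$, then (5) and (6) give $r_{kj}N_{kj}(t)>\Delta_t/4-b_{kj}>\Delta_t/8$. So $N_{kj}(t)>j^2$ and $|D_t^k|=\Delta_t\le8r_{kj}N_{kj}(t)$.

Together, the two cases show that $\Delta_t\le S_t^{(1)}+S_t^{(2)}+S_t^{(3)}$, where
$$\begin{aligned}
S_t^{(1)}&=\sum_k16\rho_k\,\mathbf 1\{0<D_t^k\le16\rho_k\},\\
S_t^{(2)}&=\sum_{k,j}8r_{kj}N_{kj}(t)\,\mathbf 1\{N_{kj}(t)>j^2,\ |D_t^k|\le8r_{kj}N_{kj}(t)\},\\
S_t^{(3)}&=\sum_{k,j}64b_{kj}\,\mathbf 1\{\varphi_t=k,\ n_{kj}(t)<l_{kj},\ 0<D_t^k\le64b_{kj}\}.
\end{aligned}$$

**Step 2:** We bound the first two terms. The density bound on $D_t^k$ and inequality (7) give
$$\mathbb E[S_t^{(1)}+S_t^{(2)}]\le C\sum_k\rho_k^2\Big(1+\sum_{j\ge1}4^je^{-cj^2}\Big)\le C\sqrt w\sum_{k\le m}\sigma_k .$$

**Step 3:** We bound the cost of refilling the windows. Fix $k$ and $j$, omit them from the notation, and divide time into blocks of $\tau$ slots.

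At the $p$-th selection of arm $k$ in a block, its window contains at least $p-1$ samples. As in [4], each block therefore has at most $\lceil l\rceil\le2l$ slots with $\varphi_t=k$ and $n(t)<l$. These slots contribute only if $0<D_t^k\le64b$ at some time in the block. By Lemma 5 and $\sigma_k^2\tau\le2r^2$, that event has probability at most $Cj^2r(1+\bar\sigma/\sigma_k)$.

The expected contribution of $(k,j)$ to a block, divided by the block length, is thus at most
$$C\,j^2r\cdot\frac{w+r}{r^2}\cdot\frac{\sigma_k^2}{r^2}\cdot j^2r\Big(1+\frac{\bar\sigma}{\sigma_k}\Big)=Cj^4\,\frac{(w+r)\,\sigma_k(\sigma_k+\bar\sigma)}{r^2}.$$
Lemma 3 gives $w+r\le3\cdot2^jw$, and $r^2=4^j\sigma_k\sqrt w$. The last display is therefore at most $Cj^42^{-j}\sqrt w\,(\sigma_k+\bar\sigma)$.

Summing over $j$ and $k$ bounds the long-run average of $\mathbb E[S_t^{(3)}]$ by $C\sqrt w\sum_{k\le m}\sigma_k$.

**Step 4:** By (P1), the best of all $K$ arms exceeds the best of the first $m$ by $\frac1{m+1}-\frac1{K+1}$ in expectation. Adding the bounds of Steps 2 and 3 shows that the regret is at most $C\Phi_m=C\Phi$. ∎

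Theorems 2 and 6 match, so MW-MOSS is order optimal.

**Corollary 7.** *Under Assumptions 1 and 2, $c\Phi\le R^*\le C\Phi$. If all volatilities equal $\sigma$, then*
$$R^*=\begin{cases}\Theta\big(\min\{\sqrt K\sigma,\ \sigma^{2/3}\}\big)&\text{for Bernoulli rewards},\\[2pt] \Theta\big(\min\{K\sigma,\ \sqrt\sigma\}\big)&\text{for unit-variance Gaussian rewards}.\end{cases}$$
*The first upper bound holds for all rewards in $[0,1]$, and the second for all rewards of variance at most one.*

*Proof.* It remains to evaluate (1). Its last term has order $m^\gamma\sigma$, where $\gamma=1/2$ for $v=0$ and $\gamma=1$ for $v=1$. Taking $m=\min\{K,\lceil\sigma^{-1/(1+\gamma)}\rceil\}$ gives
$$\Phi\le C\min\{K^\gamma\sigma,\ \sigma^{1/(1+\gamma)}\}.$$
Conversely, if $m>K/2$ then $\Phi_m\ge cK^\gamma\sigma$. If $m\le K/2$, then $\Phi_m\ge\frac1{6m}+m^\gamma\sigma\ge c\sigma^{1/(1+\gamma)}$. ∎

**Remark 1.** For rewards in $[0,1]$, the choice $m=K$ in (1) gives $R^*\le CK^{-1/2}\sum_k\sigma_k\le C\sqrt K\sigma_{\rm av}$. This improves the bound of [7] by a factor $\sqrt K$ and removes its logarithms. The gain arises because the competitive arms typically lie within $O(1/K)$ of $1$, where a reward in $[0,1]$ has variance $O(1/K)$.

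## VI. UCB Policy for State-Informed Brownian MAB Problems

In this section, $X_t=\mu_t^{\varphi_t}$ and all volatilities equal $\sigma\le1/2$. Write $\Lambda=\ln(1/\sigma)$. Asymptotic statements refer to $\sigma\to0$, with $K\ge2$ allowed to vary subject to $\ln K=o(\Lambda)$.

### A. Lower Bound

**Theorem 8.** *For the state-informed problem, $R^*\ge(2-o(1))K\sigma^2\Lambda^2$.*

*Proof.* Fix $\delta\in(0,1/10]$ and a policy. All $o(1)$ terms below are uniform over policies, slots and gaps. For $x\in[\sigma^{1-\delta},\sigma^\delta]$, let
$$n(x)=\frac{\kappa x^2}{4\sigma^2\ln(x/\sigma)},\qquad\kappa=\Big(\frac{1+3\delta}{1-\delta}\Big)^2.$$
For small $\sigma$, the function $n(x)$ is increasing and at most $\sigma^{-2}$, while $n(x)/x^2$ is decreasing. Also, $n(x)\to\infty$ uniformly.

We show that an arm with gap $x$ costs about $x$ every $n(x)$ slots, whether or not it is selected. Fix an arm $k$. Call a slot $t$ *eligible* if $D_t^k\in[\sigma^{1-\delta},\sigma^\delta]$ and $M_t^k\le1-\sigma^\delta$.

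**Step 1:** We bound the cost that follows an eligible slot $t$. Condition on the paths up to $t$ and on the random seed of the policy, and denote this conditioning by $\mathbb E_t$. Write $x=D_t^k$ and $n=n(x)$.

Call arm $i$ *calm* if $\sigma\max_{u\le n}|\tilde W_u^i|\le\delta x$, where $\tilde W^i$ is given by (P3) at time $t$. By Fact 1, all arms are calm with probability at least $1-2K\sigma^{\delta^3/2}=1-o(1)$. In that event, $|D_s^k-x|\le2\delta x$ for $t<s\le t+n$. Any selection of $k$ in these slots then has $F_s^k\ge(1-2\delta)x$.

Let $A$ be the event that $k$ is not selected in these slots and all other arms are calm. Until the policy selects $k$, it sees only the other arms. Hence $A$ is determined by their paths and is independent of $\tilde W^k$.

There are at least $\delta n/2$ slots $s$ with $(1-\delta)n\le s-t\le n$. For each of them, and for small $\sigma$,
$$\mathbb P\big((1+2\delta)x\le\sigma\tilde W^k_{s-t}\le(1+3\delta)x\big)\ge\frac{\delta x}{\sigma\sqrt{2\pi n}}\exp\Big(-\frac{(1+3\delta)^2x^2}{2(1-\delta)\sigma^2n}\Big)\ge\Big(\frac x\sigma\Big)^{-2+2\delta}.$$
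Eligibility gives $\mu_t^k+(1+3\delta)x\le1$. So on this event, $\mu_s^k=\mu_t^k+\sigma\tilde W^k_{s-t}$. If $A$ also holds, then $H_s^k\ge\delta x$. Given $A$, the expected sum of $H_s^k$ over the window is therefore at least
$$\delta x\cdot\frac{\delta n}2\Big(\frac x\sigma\Big)^{-2+2\delta}\ge\frac{\delta^2\sigma^{-2\delta^2}}{8\Lambda}\,x\ge\Lambda^2x$$
for small $\sigma$. Combining the cases in which $k$ is and is not selected,
$$\mathbb E_t\sum_{t<s\le t+n(x)}\Big(F_s^k\,\mathbf 1\{|D_s^k-x|\le2\delta x\}+\frac{H_s^k}{\Lambda^2}\Big)\ge(1-2\delta-o(1))\,x. \tag{9}$$

**Step 2:** We combine the overlapping windows. Divide (9) by $n(D_t^k)$ and sum over the eligible $t\le T$.

Let $\gamma=(1+2\delta)/(1-2\delta)$. The slots $t$ that contribute to a given $F_s^k$ have gaps within a factor $\gamma$ of each other. Their values $n(D_t^k)$ thus lie in a range $[n_-,n_+]$ with $n_+\le\gamma^2n_-$. There are at most $n_+$ such slots, each of weight at most $1/n_-$. The total coefficient of $F_s^k$ is therefore at most $\gamma^2$.

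A slot $t$ that contributes to $H_s^k$ has $1/n(D_t^k)\le1/(s-t)$ and $s-t\le\sigma^{-2}$. The total coefficient of $H_s^k$ is therefore at most $(1+2\Lambda)/\Lambda^2=o(1)$.

Take expectations, sum over $k$, use (2), divide by $T$ and let $T\to\infty$. This gives
$$(\gamma^2+o(1))R^\pi\ge(1-2\delta-o(1))\,K\;\mathbb E\Big[\frac{D_t^k}{n(D_t^k)}\mathbf 1\{t\text{ is eligible}\}\Big].$$

**Step 3:** We evaluate the expectation. The event $\sigma^\delta\le M_t^k\le1-\sigma^\delta$ has probability at least $1-K\sigma^\delta=1-o(1)$. Given any such value of $M_t^k$, the gap has density one on $[\sigma^{1-\delta},\sigma^\delta]$. The expectation is thus at least
$$(1-o(1))\frac{4\sigma^2}\kappa\int_{\sigma^{1-\delta}}^{\sigma^\delta}\frac{\ln(x/\sigma)}x\,dx=(1-o(1))\frac{2(1-2\delta)}\kappa\,\sigma^2\Lambda^2 .$$
Since $\delta$ is arbitrary, the theorem follows. ∎

### B. Age-Based MOSS Algorithm

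Without noise, one sample is enough. The ratio of window length to sample size then becomes the *age* of the last observation. Fix $\delta\in(0,1/2]$, put $q=1+\delta$, and define
$$b(a)=q\sigma\sqrt{2a\ln(ea)},\qquad a\ge1.$$

> **Algorithm 2: Age-MOSS**
>
> **Input:** $\sigma$ and $\delta$.
> **Output:** sequence of arms.
>
> 1. Select each arm once.
> 2. In each later slot $t$, let $t-a_k$ be the last slot in which arm $k$ was selected. Select an arm maximizing $g_t^k=\mu^k_{t-a_k}+b(a_k)$.

**Lemma 9.** *For fixed $t$, let*
$$E_t^k=\sup_{a\ge1}\big(\sigma|W_t^k-W_{t-a}^k|-b(a)\big)^+.$$
*Let $Z_t$ be the least nonnegative number such that, for all $a\ge1$,*
$$\max_k\max_{|u-t|\le a}\sigma|W_u^k-W_t^k|\le \epsilon_t(a):=\sigma\sqrt a\,\big(Z_t+\delta\sqrt{2\ln(ea)}\big).$$
*Then $\mathbb E[(E_t^k)^2]\le C_\delta\sigma^2$ and $\mathbb E[Z_t^2]\le C_\delta\ln K$.*

*Proof.* We use peeling, as in [2], [6]. Fact 1 on the ranges $q^j\le a<q^{j+1}$ gives
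$$\mathbb P(E_t^k>x)\le\sum_{j\ge0}2\exp\Big(-\frac{b(q^j)^2+x^2}{2\sigma^2q^{j+1}}\Big)\le\sum_{j\ge0}2q^{-qj}\exp\Big(-\frac{x^2}{2\sigma^2q^{j+1}}\Big).$$
Integrating against $2x\,dx$ yields $\mathbb E[(E_t^k)^2]\le4q\sigma^2\sum_jq^{-\delta j}$.

Similarly, the ranges $2^j\le a<2^{j+1}$ give
$$\mathbb P(Z_t>z)\le4K\sum_{j\ge0}e^{-(z^2+2\delta^2j\ln2)/4}\le C_\delta Ke^{-z^2/4}.$$
Integrating the minimum of this bound and $1$ proves the second claim. ∎

**Theorem 10.** *For all $K\ge2$ and $\sigma\le1/2$, the steady-state regret of Age-MOSS is at most*
$$K\sigma^2\big[(2+C\delta)\Lambda^2+C_\delta\,\Lambda\ln K\big].$$

*Proof.* Suppose that $t>K$, $\varphi_t=k$ and $\Delta_t>0$, and let $i$ be the best arm. Since $g_t^k\ge g_t^i$, at least one of the following holds:
$$\text{(a)}\ \ g_t^i\le\mu_t^i-\delta\Delta_t,\qquad\qquad\text{(b)}\ \ g_t^k\ge\mu_t^k+(1-\delta)\Delta_t.$$

**Step 1:** In case (a), we have $0\le-D_t^i\le\Delta_t\le E_t^i/\delta$. The variable $E_t^i$ depends only on $W$, and the density of $D_t^i$ given $W$ is at most one. The expected regret of this type in one slot is therefore at most
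$$\sum_i\mathbb E[(E_t^i)^2]/\delta^2\le C_\delta K\sigma^2.$$

**Step 2:** In case (b), let $a$ be the age of arm $k$. Spread the regret over the slots $s\in(t-a,t]$ by charging $\Delta_t/a$ to each. Every arm charges every slot at most once.

For such a slot $s$, (P2) gives
$$(1-\delta)\Delta_t\le b(a)+2\epsilon_s(a),\qquad |D_s^k-\Delta_t|\le2\epsilon_s(a).$$
Hence $D_s^k$ lies in the interval
$$I(a)=\Big[-2\epsilon_s(a),\ \frac{b(a)+2\epsilon_s(a)}{1-\delta}+2\epsilon_s(a)\Big],$$
and $\Delta_t$ is at most its length $\ell(a)$. Explicitly,
$$\ell(a)=\sigma\sqrt a\,h(a),\qquad h(a)=\beta\sqrt{2\ln(ea)}+\beta'Z_s,$$
where $\beta=\frac{1+3\delta}{1-\delta}+4\delta\le1+C\delta$ and $\beta'=\frac2{1-\delta}+4\le8$. The intervals $I(a)$ increase with $a$ and depend only on $W$. The ratio $\ell(a)/a$ is decreasing.

**Step 3:** We bound the expected charge of arm $k$ to slot $s$. If $a>\sigma^{-2}$, the charge is at most $\sigma^2$. Otherwise, it is at most $\ell(a^*)/a^*$, where $a^*$ is the least positive integer with $D_s^k\in I(a^*)$. Set $\ell(0)=0$. By the density bound, the expected charge given $W$ is at most
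$$\sigma^2+\sum_{1\le a\le\sigma^{-2}}\big(\ell(a)-\ell(a-1)\big)\frac{\ell(a)}a. \tag{10}$$

For $a\ge2$,
$$1-\frac{\ell(a-1)}{\ell(a)}\le\ln\frac{\ell(a)}{\ell(a-1)}\le\frac1{2(a-1)}\Big(1+\frac1{\ln(e(a-1))}\Big).$$
Moreover,
$$\frac{\ell(a)^2}a=\sigma^2h(a)^2\le\sigma^2\big(2(1+\delta)\beta^2\ln(ea)+C_\delta Z_s^2\big).$$
Since $\sum_{2\le a\le\sigma^{-2}}\frac{\ln(ea)}{a-1}\le2\Lambda^2+C\Lambda$, expression (10) is at most
$$(2+C\delta)\sigma^2\Lambda^2+C_\delta(1+Z_s^2)\sigma^2\Lambda .$$
Take expectations using Lemma 9, sum over the $K$ arms, and add the bound of Step 1. ∎

Letting $\sigma\to0$ and then $\delta\to0$ in Theorem 10 matches Theorem 8.

**Corollary 11.** *For the state-informed problem with $\ln K=o(\ln(1/\sigma))$,*
$$R^*=(2+o(1))\,K\sigma^2\ln^2(1/\sigma).$$

## VII. Conclusion

We determined the optimal steady-state regret of the state-oblivious Brownian bandit up to universal constants, for every number of arms and every profile of volatilities. The matching policy applies the window-calibrated confidence level of Wei and Srivastava at every gap scale. For the state-informed problem with equal volatilities and subpolynomially many arms, the same principle gives the exact leading term.

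Several questions remain. Both policies use the volatilities, and we do not know whether the same rates are attainable without them. The leading constant of the state-oblivious problem is open, as is that of the state-informed problem when $K$ grows polynomially in $1/\sigma$.

## References

[1] H. Robbins, "Some aspects of the sequential design of experiments," *Bull. Amer. Math. Soc.*, 1952.

[2] J.-Y. Audibert and S. Bubeck, "Minimax policies for adversarial and stochastic bandits," *COLT*, 2009.

[3] T. L. Lai, "Adaptive treatment allocation and the multi-armed bandit problem," *Ann. Statist.*, 1987.

[4] A. Garivier and E. Moulines, "On upper-confidence bound policies for switching bandit problems," *ALT*, 2011.

[5] O. Besbes, Y. Gur, and A. Zeevi, "Stochastic multi-armed-bandit problem with non-stationary rewards," *NeurIPS*, 2014.

[6] L. Wei and V. Srivastava, "Nonstationary stochastic multiarmed bandits: UCB policies and minimax regret," arXiv:2101.08980, 2021.

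[7] A. Slivkins and E. Upfal, "Adapting to a changing environment: the Brownian restless bandits," *COLT*, 2008.

[8] A. Slivkins, "Contextual bandits with similarity information," *J. Mach. Learn. Res.*, 2014.

[9] Q. Chen, N. Golrezaei, and D. Bouneffouf, "Non-stationary bandits with auto-regressive temporal dependency," *NeurIPS*, 2023.

[10] I. Bogunovic, J. Scarlett, and V. Cevher, "Time-varying Gaussian process bandit optimization," *AISTATS*, 2016.

[11] M. Mandl and H. Kekkonen, "Sharper regret bounds for time-varying Gaussian process bandits with constant exploration," arXiv:2608.18863, 2026.

[12] V. Perchet and P. Rigollet, "The multi-armed bandit problem with covariates," *Ann. Statist.*, 2013.

[13] S. Boucheron, G. Lugosi, and P. Massart, *Concentration Inequalities*. Oxford University Press, 2013.

[14] D. Russo and J. Zou, "Controlling bias in adaptive data analysis using information theory," *AISTATS*, 2016.

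[15] J. Seznec, P. Ménard, A. Lazaric, and M. Valko, "A single algorithm for both restless and rested rotting bandits," *AISTATS*, 2020.

[16] O. Catoni, "Challenging the empirical mean and empirical variance: a deviation study," *Ann. Inst. Henri Poincaré Probab. Stat.*, 2012.
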